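# MANN ITERATION FOR GENERALIZED VARIATIONAL INEQUALITIES AND RELATIVELY WEAK NONEXPANSIVE MAPPINGS: A CHARACTERIZATION OF HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Liu and Li proved that a Mann iteration built on the generalized $f$-projection solves a class of generalized variational inequalities when $0\in K$ and $f(0)=0$. Y. Liu dispensed with this normalization, but for a different algorithm. We show that, in a uniformly convex and uniformly smooth Banach space, it can be dropped for the original iteration if and only if the space is a Hilbert space. Among these spaces, Hilbert spaces are also characterized by the convergence of Mann's iteration with a fixed step $\alpha\in(0,1)$ for all relatively weak nonexpansive self-mappings of compact convex sets. For $1<p<\infty$, $p\ne2$, we show that this iteration can cycle even for the resolvent of a positive definite linear system in $\ell_p^N$, with $N$ depending on $p$ and $\alpha$. In $L^p$ spaces of dimension at least two it can be unbounded, and its worst-case growth has exact order $n^{1/p}$.

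## 1. Introduction

Throughout, $B$ is a real uniformly convex and uniformly smooth Banach space. Its normalized duality mapping $J:B\to B^*$ is the derivative of $\frac12\|\cdot\|^2$. It is a strictly monotone homeomorphism with $J(tx)=tJx$ for all real $t$, and its inverse is the duality mapping $J^*$ of $B^*$.

Let $K\subset B$ be nonempty, closed and convex, let $f:K\to[0,\infty)$ be convex and lower semi-continuous, and let $T:K\to2^{B^*}$. We write $\Omega$ for the set of those $x\in K$ for which some $u\in Tx$ satisfies the generalized variational inequality
$$\langle u,y-x\rangle+f(y)-f(x)\ge0,\quad\forall y\in K.\tag{1.1}$$

Mann type schemes for (1.1) use Alber's generalized projection [1] or the generalized $f$-projection $\pi_K^f$ of Wu and Huang [16]; see [8, 10, 17]. We recall the following result from the account in [11].

**Theorem FLL.** (Fan, Liu and Li [9], Theorem 3.5) *Assume that $0\in K$ and $f(0)=0$, and that $T$ is upper semi-continuous with closed values. Assume also that, for some $\rho>0$, the mapping $J-\rho T$ is compact and*
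$$\langle u,J^*(Jx-\rho u)\rangle\ge0,\quad\forall x\in K,\ u\in Tx,\tag{1.2}$$
$$\langle u,y\rangle+f(y)\le0,\quad\forall x\in K,\ u\in Tx,\ y\in\Omega.\tag{1.3}$$
*If $\alpha_n\in[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$, then the iteration*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\pi_K^f(Jx_n-\rho u_n),\quad u_n\in Tx_n,\tag{1.4}$$
*converges strongly to a solution of (1.1).*

Y. Liu [11] obtained strong convergence without the compactness assumption, and with $\Omega\neq\emptyset$ in place of the normalization $0\in K$, $f(0)=0$; see [11, Remark 5]. The algorithm of [11] adds a hybrid projection step, and it forms its convex combinations in $B^*$ instead of $B$. This suggests a question: *does (1.4) itself need the normalization?* More generally, does the ordinary Mann iteration
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nSx_n\tag{1.5}$$
converge for the relatively weak nonexpansive mappings $S$ studied in [11]?

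The classical theorems on (1.5), due to Dotson [6] and Reich [14], concern mappings that are quasi-nonexpansive or nonexpansive in norm. Eckstein and Bertsekas [7] treated resolvents in Hilbert spaces. For relatively nonexpansive mappings and Bregman projections, Matsushita and Takahashi [13] and Censor and Herman [5] average in the dual space. Averaging in $B$ suits a different class, in which the arguments of the Bregman distance are interchanged [12].

It is well known that a Bregman distance need not be convex in both of its arguments [3, 4]. This blocks the usual convergence proof for (1.5), but does not decide whether the iteration converges. We know of no earlier answer. The closest result of the kind proved here is Stiles' characterization of Hilbert spaces by alternating *metric* projections [15]; see also [2].

Our purpose is to answer both questions. In every non-Hilbert space $B$, and for every constant step in $(0,1)$, the iteration (1.4) can have an attracting cycle on a compact set once the normalization is dropped (Theorem 3.1). This yields three characterizations of Hilbert spaces (Corollary 3.2). For $p\ne2$, we then show that (1.5) can fail in $\ell_p^N$ for resolvents of affine strongly monotone operators (Theorem 3.3), and we estimate how fast it can diverge in $L^p$ (Theorem 3.4).

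## 2. Preliminaries

We use the notation of [11]:
$$V(\phi,x)=\|\phi\|^2-2\langle\phi,x\rangle+\|x\|^2,\qquad V_2(x,y)=V(Jx,y).$$
The functional $V$ is nonnegative and convex in $\phi$. Expanding both sides gives
$$V_2(x,y)=V_2(x,w)+V_2(w,y)+2\langle Jx-Jw,w-y\rangle.\tag{2.1}$$

The point $\pi_K^f\phi$ is the minimizer of $V(\phi,\cdot)+2\rho f$ over $K$. We write $\pi_K$ when $f=0$. By [9, 17], the mapping $\pi_K^f:B^*\to K$ is single-valued and continuous, and for $z\in K$,
$$z=\pi_K^f\phi\iff\langle\phi-Jz,z-y\rangle+\rho f(y)-\rho f(z)\ge0,\quad\forall y\in K.\tag{2.2}$$
In particular, $x\in\Omega$ if and only if $x\in\pi_K^f(Jx-\rho Tx)$.

**Definition 1.** A mapping $S:K\to K$ is *relatively weak nonexpansive* if:

- its fixed point set $F(S)$ is nonempty;
- $V_2(Sx,q)\le V_2(x,q)$ for all $x\in K$ and $q\in F(S)$;
- $x_n\to x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$.

It is *relatively nonexpansive* if the last implication holds whenever $x_n\rightharpoonup x$. The two notions coincide if $K$ is compact or finite dimensional.

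**Definition 2.** Given $\rho>0$, the triple $(K,f,T)$ is *admissible* if $T$ is upper semi-continuous with nonempty closed values, $J-\rho T$ maps bounded sets to relatively compact sets, $\Omega\ne\emptyset$, and (1.2) and (1.3) hold.

The first lemma is a form of the basic estimate of [11].

**Lemma 2.1.** *Let $(K,f,T)$ be admissible, $x\in K$, $u\in Tx$, $w=J^*(Jx-\rho u)$ and $z=\pi_K^fJw$. Then*
$$V_2(z,y)\le V_2(x,y)-V_2(x,w)-V_2(w,z),\quad\forall y\in\Omega.$$

*Proof.* By (1.2) and (1.3), $\langle Jx-Jw,w-y\rangle\ge\rho f(y)\ge0$. When $x=y$ the left side is nonpositive, so $f(y)=0$. Hence (2.2) gives $\langle Jw-Jz,z-y\rangle\ge\rho f(z)\ge0$. Now apply (2.1) twice. □

For $e\ne0$, put $\Psi_e(x)=\langle Jx,e\rangle$. The function $t\mapsto\Psi_e(x+te)$ is the derivative of $\frac12\|x+te\|^2$, so it increases strictly from $-\infty$ to $\infty$.

**Lemma 2.2.** *If $B$ is not a Hilbert space, there are $e\ne0$ and $x^*,v\notin\mathbb Re$ such that $s\mapsto\Psi_e(x^*+sv)$ has a strict local minimum at $0$. If $\dim B\ge3$, then $x^*,v,e$ can be chosen linearly independent.*

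*Proof.* We first show that a quasi-concave $\Psi_e$ is additive. Being odd, it is also quasi-convex, so the set $\{\Psi_e=1\}$ is convex. By homogeneity, $\Psi_e(x+y)=\Psi_e(x)+\Psi_e(y)$ whenever $\Psi_e(x)\Psi_e(y)>0$.

If $x+y+z=0$ and $\Psi_e$ vanishes at none of $x,y,z$, then two of the three values have the same sign. Hence $\Psi_e(x)+\Psi_e(y)+\Psi_e(z)=0$. An arbitrary triple with sum zero is a limit of such triples, of the form $(x+te,y+te,z-2te)$. Thus $\Psi_e$ is additive.

If every $\Psi_e$ were additive, then $J$ would be linear and the parallelogram law would hold. So some $\Psi=\Psi_e$ is not quasi-concave. That is, there are $a,v_0\in B$, numbers $s_1<0<s_2$ and a level $\mu$ with
$$\Psi(a)<\mu<\Psi(a+s_iv_0),\quad i=1,2.$$
Necessarily $v_0\notin\mathbb Re$. If $\dim B\ge3$, move $a$ slightly so that $a,v_0,e$ are independent.

The equation $\Psi(a+sv_0+\gamma(s)e)=\mu$ defines a continuous function $\gamma$, and $\gamma(0)>0>\gamma(s_i)$. For small $\varepsilon>0$ and $\sigma\in\{0,\varepsilon\}$, the function $\gamma(s)+\varepsilon s^2+\sigma s$ attains its maximum over $[s_1,s_2]$ at an interior point $s^*$. For the other points $s$ of this interval,
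$$\gamma(s)<\gamma(s^*)-(2\varepsilon s^*+\sigma)(s-s^*).$$
Put
$$x^*=a+s^*v_0+\gamma(s^*)e,\qquad v=v_0-(2\varepsilon s^*+\sigma)e.$$
Then $\Psi(x^*+sv)>\mu=\Psi(x^*)$ for small $s\ne0$.

It remains to see that $x^*\notin\mathbb Re$ for at least one of the two values of $\sigma$. Suppose otherwise. Since $a+sv_0\in\mathbb Re$ for at most one $s$, both values give the same point $x^*=\tau e$, with two directions $v$ that differ by $\varepsilon e$. Here $\tau\ne0$, because $\Psi$ is linear on each line through $0$. Now
$$2\tau\Psi(x)=\|x\|^2+\|x^*\|^2-V_2(x,x^*),$$
$$0\le V_2(x,x^*)\le2\langle Jx-Jx^*,x-x^*\rangle=o(\|x-x^*\|).$$
Thus $\Psi$ is differentiable at $x^*$, with derivative $Je$. This derivative vanishes on both directions, and hence on $e$, a contradiction. □

**Lemma 2.3.** *Let $e,x^*,v$ be as in Lemma 2.2, and let $\alpha\in(0,1)$. Every neighborhood of $x^*$ in the plane $\Pi=x^*+\operatorname{span}\{v,e\}$ contains points $y_1\ne y_2$ and $z_1,z_2$ such that*
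$$y_2=(1-\alpha)y_1+\alpha z_1,\qquad y_1=(1-\alpha)y_2+\alpha z_2,\qquad\Psi_e(z_i)>\Psi_e(y_i)\quad(i=1,2).\tag{2.3}$$

*Proof.* Put $g(s)=\Psi_e(x^*+sv)$ and $\beta=1-\alpha$. Fix an integer $j$ with $j\beta>1$, and let $\lambda=j\beta/(j\beta-1)>1$. There are arbitrarily small $r>0$ with $g(r)\le g(\lambda r)$. Indeed, otherwise $g(r)<g(r/\lambda)<g(r/\lambda^2)<\cdots$ for small $r$, which gives $g(r)<g(0)$.

For such an $r$, put $L=r/(j\beta-1)$ and $s_i=(i\beta-1)L$. The inequality $g(s_i)\le g(s_i+L)$ fails for $i=0$ and holds for $i=j$. Let $i$ be the first index for which it holds. Take $z_2,y_2,y_1,z_1$ to be the points $x^*+sv$ with
$$s=s_{i-1},\quad s_{i-1}+L,\quad s_i,\quad s_i+L,$$
respectively. They satisfy (2.3), except that $\Psi_e(z_1)=\Psi_e(y_1)$ is possible.

Now replace each point $x^*+sv$ by $x^*+sv+\delta(s-s_i)e$, with $\delta>0$ small. This preserves the affine relations and the inequality $\Psi_e(z_2)>\Psi_e(y_2)$. It fixes $y_1$ and strictly increases $\Psi_e(z_1)$. □

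In the remaining lemmas, $1<p<\infty$, $p\ne2$, and $\psi(s)=|s|^{p-1}\operatorname{sgn}s$. We write $\mathsf M\xi$ for the mean of a $2\pi$-periodic function $\xi$, and $\hat\xi(k)=\mathsf M[\xi e^{-ikt}]$. Given $\alpha\in(0,1)$ and $h>0$, put
$$\xi^h(t)=\xi(t)+\frac{\xi(t+h)-\xi(t)}\alpha,\qquad E_k(\xi,h)=\operatorname{Re}\Big[\big(\widehat{\psi(\xi)}(k)-\widehat{\psi(\xi^h)}(k)\big)\,\overline{\widehat{\xi^h}(k)}\Big].$$

**Lemma 2.4.** *There are integers $d\ge2$ and $\nu>2d$, and real trigonometric polynomials $\xi_0,\dots,\xi_{d-1}$ of degree at most $d$, such that for $h=2\pi/\nu$,*
$$\sum_{j=0}^{d-1}E_k(\xi_j,h)>0,\qquad k=1,\dots,d.$$

*Proof.* We first expand $E_k$ for small $h$. Let $\xi$ be a real trigonometric polynomial whose real zeros, if any, are simple. Put $\kappa=(1-\alpha)/(2\alpha^2)$. By Taylor's formula,
$$\xi^h(t-h/\alpha)=\xi(t)-\kappa h^2\xi''(t)+O(h^3)$$
uniformly in $t$. Hence, for $F=\psi$ and for $F=|\cdot|^p$,
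$$F\big(\xi^h(\cdot-h/\alpha)\big)=F(\xi)-\kappa h^2F'(\xi)\xi''+o(h^2)\quad\text{in }L^1.\tag{2.4}$$
For $F=\psi$ and $p<2$ this follows by dominated convergence, since $|\psi(a+b)-\psi(a)|\le C|a|^{p-2}|b|$ and $|\xi|^{p-2}$ is integrable. From (2.4),
$$E_k(\xi,h)=\frac h\alpha e_k(\xi)+O(h^2),\qquad e_k(\xi)=\operatorname{Re}\big[-ik\,\widehat{\psi(\xi)}(k)\,\overline{\hat\xi(k)}\big].\tag{2.5}$$
Replacing $\xi(t)$ by $\xi(-t)$ changes the sign of every $e_k$.

Let $m=\mathsf M\xi=\mathsf M\xi^h$. Parseval's identity, (2.4) and $\mathsf M[\psi(\xi)\xi']=0$ give
$$\begin{aligned}2\sum_{k\ge1}E_k(\xi,h)&=\mathsf M\big[(\psi(\xi)-\psi(\xi^h))(\xi^h-m)\big]\\&=\mathsf M[\psi(\xi)(\xi^h-\xi)]+\mathsf M[|\xi|^p-|\xi^h|^p]-m\,\mathsf M[\psi(\xi)-\psi(\xi^h)]\\&=h^2Q(\xi)+o(h^2),\end{aligned}\tag{2.6}$$
where
$$Q(\xi)=\mathsf M[g_m(\xi)\xi''],\qquad g_m=\Big(\frac1{2\alpha}+\kappa p\Big)\psi-\kappa m\psi'.$$
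In particular, $\sum_{k\ge1}e_k(\xi)=0$.

Next, we find an even $\xi$ with $Q(\xi)>0$. We have
$$g_m'(1)=(p-1)\Big(\frac1{2\alpha}+\kappa p-\kappa m(p-2)\Big).$$
Choose $m$ with $g_m'(1)<0$, taking $m>1$ if $p>2$ and $m<0$ if $p<2$. Let $\chi$ be smooth, even and periodic, with $\chi=0$ on $[-1,1]$ and $\chi'>0$ on $(1,\pi)$. Then $\chi_1=1+(m-1)\chi/\mathsf M\chi$ has mean $m$ and only simple zeros.

Let $\zeta$ be smooth, even and periodic, of mean zero, and supported in $(-1,1)$ modulo $2\pi$. If $\|\zeta\|_\infty$ is small, integration by parts gives
$$Q(\chi_1+\zeta)=Q(\chi_1)-\mathsf M[g_m'(1+\zeta)\zeta'^2]\ge Q(\chi_1)+\tfrac12|g_m'(1)|\,\mathsf M[\zeta'^2].$$
A rapidly oscillating $\zeta$ makes this positive. The Fejér means of $\chi_1+\zeta$ are even, have mean $m$, and converge to it in $C^2$. Eventually their zeros are simple, with derivatives bounded away from zero nearby, so their compositions with $\psi'$ are uniformly integrable. Thus one of these means, $\xi_0$, has only simple zeros and satisfies $Q(\xi_0)>0$. Let $d\ge2$ bound its degree. Since $\xi_0$ is even, (2.5) gives $E_k(\xi_0,h)=O(h^2)$.

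Finally, we distribute the positive sum (2.6) among the frequencies. The device is modelled on the three-wave interactions of nonlinear wave theory. For $1\le j<d$, let
$$\zeta_j=\cos t+\cos jt+\sin(j+1)t,\qquad\eta_j=1+\varepsilon\zeta_j.$$
The coefficient $c_j=\widehat{\zeta_j^2}(j+1)$ equals $1$ for $j=1$ and $1/2$ for $j\ge2$. Expanding $\psi$ at $1$ gives
$$e_{j+1}(\eta_j)=\tfrac14(j+1)c_j\psi''(1)\varepsilon^3+O(\varepsilon^4).$$
Fix $\varepsilon>0$ so small that each $\eta_j$ is positive and each of these numbers is nonzero. Since $e_k(\eta_j)=0$ for $k>j+1$, the $d-1$ vectors $(e_k(\eta_j))_{k=1}^d$ form a basis of the hyperplane of $\mathbb R^d$ with coordinate sum zero.

Put $\bar E=d^{-1}\sum_{k=1}^dE_k(\xi_0,h)$. There are therefore numbers $\mu_j=O(h)$ with
$$\bar E-E_k(\xi_0,h)=\frac h\alpha\sum_{j=1}^{d-1}\mu_je_k(\eta_j),\qquad k=1,\dots,d.$$
Let $\xi_j(t)=|\mu_j|^{1/p}\eta_j(\pm t)$, with the sign of $\mu_j$. The quantity $E_k$ is positively homogeneous of degree $p$ in $\xi$. Hence (2.5) and (2.6) yield
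$$\sum_{j=0}^{d-1}E_k(\xi_j,h)=\bar E+O(h^3)=\frac{h^2}{2d}Q(\xi_0)+o(h^2).$$
Take $h=2\pi/\nu$ with $\nu$ large. □

**Lemma 2.5.** *Let $\omega(s)=|s|^p-\psi(s)$. For $\alpha\in[0,1]$, put $\epsilon(\alpha)=\alpha(1-\alpha)$ if $p>2$, and $\epsilon(\alpha)=1$ if $p<2$. There is a constant $C_p$ such that*
$$\omega((1-\alpha)a+\alpha b)\le(1-\alpha)\omega(a)+\alpha\omega(b)+C_p\epsilon(\alpha),\quad\forall a,b\in\mathbb R.$$

*Proof.* Put $m=(1-\alpha)a+\alpha b$ and $\Delta=\omega(m)-(1-\alpha)\omega(a)-\alpha\omega(b)$. The function $\omega$ is superlinear, and $\omega''>0$ outside a bounded interval. So there is $R_0$ such that the tangent at $m$ lies below the graph whenever $|m|>R_0$. In that case $\Delta\le0$.

Let $|m|\le R_0$. Then $\Delta\le\max_{|s|\le R_0}\omega(s)-\inf\omega$, which settles the case $p<2$.

If $p>2$, then $\omega$ is $C^1$. Put $D(s)=\omega(s)-\omega(m)-\omega'(m)(s-m)$, so that $\Delta=-(1-\alpha)D(a)-\alpha D(b)$. There are $C$ and $R_1$, depending only on $p$, such that $D(s)\ge-C|s-m|$ for all $s$, and $D(s)\ge C|s-m|$ when $|s-m|\ge R_1$. By symmetry, assume $\alpha\le1/2$. If $|b-m|\ge R_1$, these bounds give $\Delta\le0$. Otherwise $|b-a|\le2R_1$, and they give $\Delta\le4CR_1\alpha(1-\alpha)$. □

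## 3. Main results

**Theorem 3.1.** *Suppose that $B$ is not a Hilbert space. Let $\rho>0$ and $\alpha\in(0,1)$. Each of the following occurs for an admissible triple in which $K$ is compact and of dimension at most three, $0\in K$, $f$ is affine, and $\Omega$ is a single point $q$.*

*(i) $T$ is single-valued and continuous. With $\alpha_n\equiv\alpha$, the iteration (1.4) has a cycle of two distinct points $y_1,y_2$, which attracts every starting point in $K$ close enough to $y_1$.*

*(ii) $T$ has at most two values at each point. There is a closed segment in $K\setminus\{q\}$ that (1.4) cannot leave, for any steps $\alpha_n\in[0,\alpha]$ and any choices $u_n\in Tx_n$.*

*If $\dim B\ge3$, then (i) and (ii) also occur for admissible triples with $f=0$, $\Omega=\{q\}$, and $K$ a two-dimensional compact set not containing $0$.*

*Proof.* Rescaling $T$ and $f$, we may take $\rho=1$. We treat the two versions together. Case A is the one with $0\in K$, and case B is the one with $f=0$.

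Take $e,x^*,v,\Pi$ from Lemmas 2.2 and 2.3, and write $\Psi=\Psi_e$. Choose $c\in B^*$ with $\langle c,e\rangle=0$ and $\langle c,x^*\rangle=1$. In case B we also require $\langle c,v\rangle=0$, so that $c=1$ on $\Pi$. Fix $\lambda>0$ with $\langle c,J^*(Jx^*-\lambda c)\rangle>0$, and put
$$u(x,z)=Jx-Jz+\lambda c.$$
By continuity, there is a closed ball $N$ centered at $x^*$ such that, for all $x,z\in N$, we have $\langle c,x\rangle<2$ and
$$\langle u(x,z),x\rangle\ge\langle u(x,z),J^*(Jx-u(x,z))\rangle>0.\tag{3.1}$$
The first inequality in (3.1) is the monotonicity of $J^*$.

We first choose points $z_1,z_2\in N\cap\Pi$ and closed sets $D_1,D_2\subset\operatorname{int}N$ with
$$\sup_{x\in D_i}\Psi(x)<\Psi(z_i),\quad i=1,2.\tag{3.2}$$

For (i), take $y_i,z_i\in\operatorname{int}N$ from Lemma 2.3, and let the $D_i$ be disjoint closed balls of the same small radius centered at the $y_i$.

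For (ii), take a level slightly above $\Psi(x^*)$. On the line $x^*+\mathbb Rv$, let $z_1,z_2$ be the nearest points on the two sides of $x^*$ at which $\Psi$ reaches this level. They lie in $\operatorname{int}N$, and $\Psi$ is strictly below the level between them. With $y(t)=(1-t)z_2+tz_1$ and $b=(1-\alpha)/2$, put
$$D_1=y([b,\tfrac12]),\qquad D_2=y([\tfrac12,1-b]).$$

Next, we define $q$, $K$ and $f$:
$$\begin{array}{llll}\text{A:}&q=2x^*+Me,&K=\operatorname{conv}(\{0,q\}\cup(N\cap\Pi)),&f(x)=\lambda(2-\langle c,x\rangle);\\[2pt]\text{B:}&q=x^*+Me,&K=\operatorname{conv}(\{q\}\cup(N\cap\Pi)),&f=0.\end{array}$$
Since $\langle u(x,z_i),e\rangle=\Psi(x)-\Psi(z_i)$, (3.2) allows us to fix $M$ so large that $\langle u(x,z_i),q\rangle<0$ on $D_i$. In both cases $f(q)=0$. In case A we have $f>0$ on $K\setminus\{q\}$. In both cases $f(y)-f(z)=\lambda\langle c,z-y\rangle$ on $K$, so (2.2) gives
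$$\pi_K^f(Jx-u(x,z_i))=\pi_K^f(Jz_i-\lambda c)=z_i.\tag{3.3}$$

We now construct $T$. In case A put $u_0=0$. In case B choose $\ell_1,\ell_2\in B^*$ whose common kernel meets $\operatorname{span}\Pi$ exactly in $\mathbb Rq$, and put
$$u_0(x)=\langle\ell_1,x\rangle\ell_1+\langle\ell_2,x\rangle\ell_2.$$
In both cases $u_0(q)=0$ and $\langle u_0(x),q\rangle=0$. In case B we also have $\langle u_0(x),x\rangle>0$ on $K\setminus\{q\}$.

The set
$$O_i=\{x\in K\cap\operatorname{int}N:\langle u(x,z_i),q\rangle<0\}$$
is open in $K$ and contains $K\cap D_i$. By (3.1), it does not contain $q$. Let $\theta_1,\theta_2\ge0$ be continuous functions on $K$ with $\theta_1+\theta_2\le1$ and $\theta_i=0$ outside $O_i$. Put
$$\tilde u(x)=\theta_1(x)u(x,z_1)+\theta_2(x)u(x,z_2)+(1-\theta_1(x)-\theta_2(x))u_0(x).$$
Then $\tilde u(q)=0$ and $\langle\tilde u(x),q\rangle\le0$. Moreover, $\langle\tilde u(x),x\rangle>0$ whenever $\tilde u(x)\ne0$, and in case B this holds for every $x\ne q$.

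Where $\tilde u(x)\ne0$, let $\tau(x)$ be the minimizer over $[0,1]$ of the strictly convex function $t\mapsto\|Jx-t\tilde u(x)\|^2$. It depends continuously on $x$. The derivative of this function is $-2\langle\tilde u(x),J^*(Jx-t\tilde u(x))\rangle$, which is negative at $0$. Hence $\tau(x)>0$, and the derivative at $\tau(x)$ is nonpositive. Define
$$T_{\theta_1,\theta_2}x=\tau(x)\tilde u(x),$$
with value $0$ where $\tilde u(x)=0$. This mapping is continuous and satisfies (1.2). Where $\theta_i=1$, (3.1) gives $\tau=1$, so its value is $u(x,z_i)$.

For (i), take $\theta_1,\theta_2$ with disjoint supports and $\theta_i=1$ on $K\cap D_i$, and let $T=T_{\theta_1,\theta_2}$.

For (ii), take $\theta_i=1$ on $D_i$, and put $T_1=T_{\theta_1,0}$ and $T_2=T_{0,\theta_2}$. A closed hyperplane through $y(\frac12)$, transversal to $[z_1,z_2]$, cuts $K$ into two closed parts $K_i\supset D_i$. Let $Tx=\{T_ix:x\in K_i\}$. This mapping has compact graph, so it is upper semi-continuous.

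In all cases $Tq=\{0\}$ and $q$ minimizes $f$, so $q\in\Omega$. If $x\ne q$ and $u\in Tx$, then
$$\langle u,q-x\rangle+f(q)-f(x)\le-\langle u,x\rangle-f(x)<0.$$
Thus $\Omega=\{q\}$, condition (1.3) holds, and the triple is admissible.

Finally, we follow the iteration, using (3.3). In (i), a point $x\in K\cap D_1$ is sent to
$$(1-\alpha)x+\alpha z_1=y_2+(1-\alpha)(x-y_1)\in K\cap D_2,$$
and symmetrically for $D_2$. So the cycle attracts these points geometrically.

In (ii), a step towards $z_1$ is taken only from points $y(t)$ with $b\le t\le\frac12$. It leads to $y(t')$, where $t'\ge t$ and $1-t'=(1-\alpha_n)(1-t)\ge b$. Steps towards $z_2$ are symmetric. Hence the segment $D_1\cup D_2$ is invariant. □

**Corollary 3.2.** *Fix $\alpha\in(0,1)$ and $\rho>0$. The following are equivalent.*

*(a) $B$ is a Hilbert space.*

*(b) For every admissible triple, every sequence (1.4) with $\alpha_n\equiv\alpha$ converges strongly to a point of $\Omega$.*

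*(c) For every relatively weak nonexpansive self-mapping $S$ of a compact convex subset of $B$, every sequence (1.5) with $\alpha_n\equiv\alpha$ converges to a point of $F(S)$.*

*(d) For any two intersecting closed hyperplanes $H_1,H_2\subset B$, every sequence*
$$x_{n+1}=(1-\alpha)x_n+\alpha\pi_{H_{i(n)}}Jx_n,\qquad i(n)=1,2,1,2,\dots,$$
*converges.*

*In a Hilbert space, (b) holds for all $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$.*

*Proof.* The implications from (a) use the standard Fejér argument, as in [6]. For (b), put $w_n=x_n-\rho u_n$ and $z_n=\pi_K^fw_n$. Lemma 2.1 gives, for $y\in\Omega$,
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\alpha_n\big(\|x_n-w_n\|^2+\|w_n-z_n\|^2\big).$$
So $\{x_n\}$ is bounded, and the bracket tends to zero along a subsequence. Since $\{w_n\}$ is relatively compact, $x_n,w_n,z_n$ have a common limit $\bar x$ along a further subsequence, and there $u_n\to0$. The graph of $T$ is closed, so $0\in T\bar x$. Also $\bar x=\pi_K^f\bar x$. Hence $\bar x\in\Omega$, and the monotonicity of $\|x_n-\bar x\|$ gives $x_n\to\bar x$.

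In (c) and (d), the distance from $x_n$ to each point of $F(S)$, respectively $H_1\cap H_2$, is nonincreasing, and $\sum\|x_{n+1}-x_n\|^2<\infty$. The sequence lies in a compact set; in (d) this is because it is bounded and stays in an affine subspace of dimension at most two. A cluster point belongs to $F(S)$, respectively $H_1\cap H_2$, and is therefore the limit.

Now suppose that (a) fails. Theorem 3.1(i) contradicts (b). For the triple in that statement, Lemma 2.1 shows that the continuous mapping $S=\pi_K^f(J-\rho T)$ is relatively nonexpansive. This contradicts (c).

For (d), take the points of Lemma 2.3, and put
$$\phi_i=Jy_i-Jz_i,\qquad H_i=\{y:\langle\phi_i,y-z_i\rangle=0\}.$$
By (2.2), $\pi_{H_i}Jy_i=z_i$, so the sequence starting at $y_1$ alternates between $y_1$ and $y_2$. Both $\phi_i$ are negative at $e$, while strict monotonicity of $J$ gives
$$\langle\phi_1,y_2-y_1\rangle<0<\langle\phi_2,y_2-y_1\rangle.$$
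Thus $\phi_1,\phi_2$ are linearly independent, and $H_1\cap H_2\ne\emptyset$. □

**Remark 1.** In every non-Hilbert space $B$, the assumption $f(0)=0$ in Theorem FLL cannot be replaced by $\Omega\ne\emptyset$. If $\dim B\ge3$, the same is true of $0\in K$, even when $f=0$. So the removal of the normalization in [11] required a change of algorithm.

The principal example of a relatively weak nonexpansive mapping in [11] is the resolvent of a monotone operator. We next show that (1.5) can fail for these mappings too.

**Theorem 3.3.** *Let $1<p<\infty$, $p\ne2$, and $\alpha\in(0,1)$. There are an integer $N$, a vector $b\in\mathbb R^N$ and a real $N\times N$ matrix $A$, with $\langle Ay,y\rangle>0$ for $y\ne0$, such that the following holds in $\ell_p^N$. For $\mathcal Ay=Ay-b$ and $S=(J+\mathcal A)^{-1}J$, the iteration (1.5) with $\alpha_n\equiv\alpha$ has a nonconstant periodic orbit.*

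*Proof.* Take $d,\nu,h$ and the $\xi_j$ from Lemma 2.4. Let $N_0$ be a multiple of $\nu$, let $t_l=2\pi l/N_0$, and put $N=dN_0+1$. Let $x\in\mathbb R^N$ have coordinates $\xi_j(t_l)$, for $0\le j<d$ and $0\le l<N_0$, followed by a last coordinate $L$.

Let $U$ be the coordinate permutation $(Uy)(j,t_l)=y(j,t_l+h)$, which fixes the last coordinate. Then $U^\nu=I$, and $U$ commutes with $Jy=\|y\|_p^{2-p}\psi(y)$. Put
$$W=I+\alpha^{-1}(U-I),\qquad\Gamma(y)=Jy-JWy.$$
The matrix $W$ is invertible, since $1-\alpha$ is not an eigenvalue of $U$. The vector $Wx$ has coordinates $\xi_j^h(t_l)$ and $L$.

For $0\le k\le d$, let $P_k$ be the Euclidean orthogonal projection onto the real invariant subspace on which $U$ has eigenvalues $e^{\pm ikh}$. Put $P=I-\sum_{k=0}^dP_k$. Then $Px=0$. Since $\nu>2d$, for $1\le k\le d$ the vector $P_kWx$ consists of the sampled $k$-th harmonics of the $\xi_j^h$, followed by $0$. By convergence of Riemann sums,
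$$\frac1{N_0}\langle\psi(x)-\psi(Wx),P_kWx\rangle\longrightarrow2\sum_jE_k(\xi_j,h)>0\qquad(N_0\to\infty).$$
Fix $N_0$ so that these $d$ expressions are positive. They do not depend on $L$, and $\|Wx\|_p/\|x\|_p\to1$ as $L\to\infty$. Hence, for large $L$,
$$\langle\Gamma(y),P_kWy\rangle>0,\quad k=1,\dots,d,\tag{3.4}$$
holds at $y=x$. By continuity it holds on a closed ball around $x$.

For small $\eta>0$, the mapping $y\mapsto x+\eta W^{-1}P\Gamma(y)$ sends this ball into itself. By Brouwer's theorem it has a fixed point $x_0$. Put $w=Wx_0$ and $u=\Gamma(x_0)$. Then
$$Pw=\eta Pu,\qquad\langle P_ku,P_kw\rangle>0\quad(1\le k\le d).$$

We define $A$ on the mutually orthogonal ranges of these projections. On the range of $P$, let $A=\eta^{-1}I$. On the range of $P_0$, let $A=I$, and put $b=P_0(w-u)$.

For $1\le k\le d$ we have $0<kh<\pi$. So the range of $P_k$ is a complex Hilbert space in which $U$ is multiplication by $e^{ikh}$. Its inner product $(\cdot\,|\,\cdot)$, linear in the first variable, has real part $\langle\cdot,\cdot\rangle$. Write $w_k=P_kw$ and $P_ku=\lambda_kw_k+v_k$, where $(v_k|w_k)=0$. Then $\operatorname{Re}\lambda_k>0$. On this range put
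$$Ay=\lambda_ky+\frac{(y|w_k)v_k-(y|v_k)w_k}{(w_k|w_k)}.$$
This map is complex linear, sends $w_k$ to $P_ku$, and satisfies $\langle Ay,y\rangle=(\operatorname{Re}\lambda_k)\langle y,y\rangle$.

Thus $\langle Ay,y\rangle>0$ for all $y\ne0$, and $AU=UA$, $Ub=b$, $Aw-b=u$. Consequently
$$(J+\mathcal A)U^nw=U^n(Jw+u)=JU^nx_0,$$
that is, $SU^nx_0=U^nw$. Since $(1-\alpha)x_0+\alpha w=Ux_0$, the iteration gives $x_n=U^nx_0$. This sequence is periodic. It is nonconstant because (3.4) implies $P_1x_0\ne0$. □

**Remark 2.** The matrix $A$ cannot be symmetric. If it were, $\mathcal A$ would be the gradient of a coercive convex quadratic $g$, and
$$g(x_n)-g(x_{n+1})\ge\alpha\big(g(x_n)-g(Sx_n)\big)\ge\alpha\langle Jx_n-JSx_n,x_n-Sx_n\rangle.$$
This forces $x_n\to A^{-1}b$.

Finally, we consider unbounded domains. Put $\tau_n=\sum_{k<n}\alpha_k(1-\alpha_k)$.

**Theorem 3.4.** *Let $B$ be an $L^p$ space of dimension at least two, where $1<p<\infty$ and $p\ne2$. Let $\alpha_n\in[0,1]$.*

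*(i) For every relatively weak nonexpansive $S:K\to K$ and every sequence (1.5), there is a constant $C$ such that*
$$\|x_n\|^p\le C(1+\tau_n)\quad\text{if }p>2,\qquad\|x_n\|^p\le C(1+n)\quad\text{if }p<2.$$

*(ii) If $\tau_n\to\infty$, there is a continuous relatively nonexpansive self-mapping of a two-dimensional subspace of $B$, with a unique fixed point, for which some sequence (1.5) satisfies $\|x_n\|^p\ge c\tau_n$ with $c>0$.*

*Proof.* (i) Let $q\in F(S)$. If $q=0$, then $\|x_n\|$ is nonincreasing. Otherwise rescale so that $\|q\|=1$, and put
$$\Phi(x)=V_2(x,q)-1=\|x\|^2-2\langle Jx,q\rangle.$$
Then $|\Phi(x)-\|x\|^2|\le2\|x\|$. We claim that there are $r_*$ and $C$, depending only on $p$, such that for $r\ge r_*$, $\alpha\in[0,1]$ and $m=(1-\alpha)x+\alpha w$,
$$\Phi(x),\Phi(w)\le r^2\quad\Longrightarrow\quad\Phi(m)\le r^2+C\epsilon(\alpha)r^{2-p}.\tag{3.5}$$

We may assume $\Phi(m)>r^2$. Then $\|x\|,\|w\|\le r+2$ and $r-1\le\|m\|\le r+2$. With $G(t)=t-r^2t^{1-2/p}$, we have
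$$\|z\|^{p-2}(\Phi(z)-r^2)=G(\|z\|^p)-2\langle\psi(z),q\rangle,\quad z\ne0.\tag{3.6}$$
Let $t_0=\|m\|^p$ and $c_0=G'(t_0)$. For large $r$ we have $1/p\le c_0\le3/p$. Define
$$H(z)=G(t_0)+c_0(\|z\|^p-t_0)-2\langle\psi(z),q\rangle.$$
For a real number $a\ne0$, we have $|s|^p-a\psi(s)=|a|^p\omega(s/a)$. Apply Lemma 2.5 pointwise with $a=2q/c_0$, use convexity where $q=0$, and integrate. This gives
$$H(m)\le(1-\alpha)H(x)+\alpha H(w)+C\epsilon(\alpha).\tag{3.7}$$

If $p>2$, then $G$ is convex on $[0,\infty)$ and $G(0)=0$. So (3.6) gives $H(x),H(w)\le0$.

If $p<2$, let $z\in\{x,w\}$. When $\|z\|\le r-15$ and $r$ is large,
$$G(t_0)\le5r^{p-1},\qquad c_0(t_0-\|z\|^p)\ge7r^{p-1},\qquad|\langle\psi(z),q\rangle|\le r^{p-1},$$
so $H(z)\le0$. When $\|z\|>r-15$, we have $|\|z\|^p-t_0|\le Cr^{p-1}$, and $|G''|\le Cr^{-p}$ between $\|z\|^p$ and $t_0$. Taylor's formula and (3.6) then give $H(z)\le Cr^{p-2}\le C$.

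In both cases (3.7) yields $H(m)\le C\epsilon(\alpha)$. Since $H(m)=\|m\|^{p-2}(\Phi(m)-r^2)$, this proves (3.5).

Define $r_n>0$ by $r_n^2=\max\{r_*^2,\Phi(x_n)\}$. By (3.5),
$$r_{n+1}^p\le r_n^p\big(1+C\epsilon(\alpha_n)r_n^{-p}\big)^{p/2}\le r_n^p+C'\epsilon(\alpha_n).$$
Summing, and using $\|x_n\|\le r_n+2$, we obtain (i).

(ii) Two disjointly supported unit vectors span a copy of $\ell_p^2$. We work in this plane, with $q=(0,1)$. For $x=(R,s)\neq0$,
$$\Phi(x)=\|x\|^2-2\|x\|^{2-p}\psi(s).$$
Put $k(s)=\frac2p|s|^p-2\psi(s)$, and choose a nondegenerate compact interval $I$ strictly between $0$ and $p-2$. On $I$,
$$k''(s)=2(p-1)|s|^{p-2}\Big(1-\frac{p-2}s\Big)<0.$$
There is $R_0>0$ such that $\partial\Phi/\partial R\ge R$ for $R\ge R_0$ and $s\in I$.

To describe the level curve $\Phi=r^2$, write $\eta=r^{-p}$, $R=r(1+\eta a)$ and $Y=(1+\eta a)^p+\eta|s|^p$. Then
$$\frac{\Phi(R,s)-r^2}{\eta r^2}=\frac{Y^{2/p}-1}\eta-2Y^{2/p-1}\psi(s).$$
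The right side extends smoothly to $\eta=0$, where it equals $2a+k(s)$. By the implicit function theorem, for large $r$ the level curve in $[R_0,\infty)\times I$ is the graph of
$$R_r(s)=r+r^{1-p}a_r(s),\qquad\text{where }a_r\to-k/2\text{ in }C^2(I)\text{ as }r\to\infty.$$
Hence there are $\bar r\ge2$ and $c_1>0$ such that $R_r\ge\max\{R_0,r/2\}$ and $R_r''\ge c_1r^{1-p}$ on $I$ for all $r\ge\bar r$.

For $x=(R_r(s),s)$ with $r\ge\bar r$, let $\sigma$ be the endpoint of $I$ farthest from $s$, taking the left one in case of a tie. Put $S_0x=(R_r(\sigma),\sigma)$. The point $(R',s')=(1-\alpha)x+\alpha S_0x$ satisfies $s'\in I$ and
$$R'-R_r(s')\ge\tfrac18c_1|I|^2\alpha(1-\alpha)r^{1-p}.$$
Therefore $\Phi(R',s')\ge r^2+c_2\alpha(1-\alpha)r^{2-p}$ for a constant $c_2>0$.

So the iteration (1.5) for $S_0$, started on the level $\bar r^2$, is well defined. The numbers $r_n=\Phi(x_n)^{1/2}$ satisfy $r_{n+1}^p\ge r_n^p+c_3\alpha_n(1-\alpha_n)$ with $c_3>0$. Since $\|x_n\|\ge r_n-1\ge r_n/2$, we get $\|x_n\|^p\ge c\tau_n$.

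It remains to extend $S_0$ from the orbit. The orbit tends to infinity, so its distinct points $y$ are the centers of a locally finite family of disjoint closed balls $D_y$ that avoid $q$. Let $\delta_y$ be the radius of $D_y$. On $D_y$ put
$$\theta(x)=\Big(1-\frac{\|x-y\|}{\delta_y}\Big)\min\Big\{1,\frac{V_2(x,q)}{V_2(y,q)}\Big\},\qquad Sx=J^*\big((1-\theta(x))Jq+\theta(x)JS_0y\big).$$
Elsewhere put $Sx=q$. Then $S$ is continuous and $Sy=S_0y\ne y$. Since $V(\cdot,q)$ is convex and $V_2(S_0y,q)=V_2(y,q)$, on $D_y$ we have
$$V_2(Sx,q)\le\theta(x)V_2(y,q)\le V_2(x,q),$$
and the last inequality is strict for $x\ne y$. Thus $F(S)=\{q\}$, and $S$ is relatively nonexpansive. □

**Remark 3.** For steps in a compact subinterval of $(0,1)$, the worst-case growth in Theorem 3.4 has exact order $n^{1/p}$. For $p>2$, the iteration (1.5) is bounded for every relatively weak nonexpansive mapping if and only if $\sum\alpha_n(1-\alpha_n)<\infty$. The step condition that gives convergence in Theorem FLL is then exactly the condition under which (1.5) can escape to infinity.

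**Remark 4.** We have not determined whether $0\in K$ can be dropped from Theorem FLL when $\dim B=2$ and $f=0$. For $p<2$, we do not claim that the bounds of Theorem 3.4 are sharp when the steps approach $0$ or $1$.
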